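# Where the information bottleneck turns soft

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strouse and Schwab connected the hard clustering of the deterministic information bottleneck (DIB, $\alpha=0$) to the soft clustering of the information bottleneck (IB, $\alpha=1$) by a family of cost functions. We ask where along this family the optimal encoder becomes soft. We answer this for large blocks of $n$ independent samples from any finite source, at a fixed tradeoff parameter $\beta$. Suppose that no one-sample IB optimum is flat, meaning that each cluster has only one nonzero membership probability. This holds for every strictly positive source with a nontrivial IB solution. Then the optimal cost exceeds the IB cost by $\log(1+(1-\alpha)\sqrt n)+O(1)$, uniformly in $\alpha$. As $\alpha$ approaches 1, the noise entropy of every optimal encoder grows like $1/(1-\alpha)$ until it reaches $\sqrt n$. It is proportional to $n$ only when $1-\alpha$ is exponentially small. If a flat optimum does exist, the excess cost is at most one nat at every block length. For the binary symmetric source, we find the exact limit of the excess cost in the window $1-\alpha\propto n^{-1/2}$.

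## 1 Introduction

Any system that summarizes data must settle whether the same input always receives the same summary. For the quantizer in a camera it does. For a population of noisy neurons, or for cluster labels sampled from a mixture model, it does not.

The information bottleneck (IB) of Tishby, Pereira, and Bialek (1999) generally favors the second kind of summary. It compresses a signal $X$ into a label $T$ that predicts a target $Y$, and it charges $I(X;T)$ for the label, so noise in the encoder is free. The deterministic information bottleneck (DIB) of Strouse and Schwab (2016) charges $H(T)$, and its encoder is a function. To derive this, they introduced a parameter $\alpha$ that refunds a fraction of the noise entropy $H(T|X)$. They suggested that intermediate values could serve as a path between hard and soft clustering.

Here we ask where on that path the change takes place when the data have many coordinates. For $n$ independent samples, the IB can be solved one sample at a time, and a soft solution then has noise entropy proportional to $n$. One might expect $\alpha=1/2$ to keep some fraction of this noise. We show that no fixed $\alpha<1$ does, and that noise entropy of order $\sqrt n$ already brings the IB cost within a constant of its minimum.

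We first set up the problem. We then give the optimal cost for every finite source, and the resulting softness of the optimal encoders. Finally, we compare two sources in detail. All results concern global optima, and the general proofs are in Section 7.

## 2 The generalized information bottleneck on blocks

Fix $\beta\ge0$ and a distribution $p(x,y)$ on finite alphabets with positive marginals. Let $(X^n,Y^n)$ consist of $n$ independent samples from $p$. An encoder $q(t|x^n)$ may use any finite number of clusters, subject to the Markov constraint $T\leftrightarrow X^n\leftrightarrow Y^n$. Logarithms are natural.

With $\varepsilon=1-\alpha\in[0,1]$, the generalized cost is

$$L_\alpha=H(T)-\alpha H(T|X^n)-\beta I(T;Y^n)=L_1+\varepsilon H(T|X^n).\tag{1}$$

Thus $\varepsilon$ is the price of one nat of noise.

A minimizer always exists. If the cluster posteriors are linearly dependent, we can hold them fixed and move their weights along the dependence. The cost is concave in the weights, so some cluster can be removed at no loss. This bounds the number of clusters needed, and compactness applies.

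Let $\ell$ be the minimum of $L_1$ for one sample. The minimum for $n$ samples is $n\ell$ (Witsenhausen & Wyner, 1975). We study the excess

$$\Delta_n(\varepsilon)=\min_q L_{1-\varepsilon}-n\ell .\tag{2}$$

This is a total for the block, and is not divided by $n$. In particular, $\Delta_n(1)$ is the gap between the DIB and the IB.

Call a one-sample encoder *flat* if, for each $t$, all nonzero values of $q(t|x)$ are equal. In coding theory such channels are called singular. Deterministic encoders are flat. We call the pair $(p,\beta)$:

- **hard** if the one-sample IB has a deterministic minimizer;
- **flat** if it has a flat minimizer but no deterministic one;
- **graded** if it has no flat minimizer.

## 3 From hard to soft clustering

The results are expressed through

$$\lambda=\varepsilon\sqrt n,\qquad \Lambda=\min\{n,\log(e/\lambda)\}\quad(\text{used when }\lambda\le1).$$

We write $A\asymp B$ when $A/B$ lies between two positive constants. In this section all constants, including $n_0$, $\varepsilon_0$ and those in $O(1)$, depend only on $p$ and $\beta$.

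**Theorem 1 (cost).** *Let $0<\varepsilon\le1$.*

*(a) If $(p,\beta)$ is hard, then $\Delta_n(\varepsilon)=0$ for all $n$.*

*(b) If $(p,\beta)$ is flat, then for all $n$,*

$$0<\Delta_1(\varepsilon)\le\Delta_n(\varepsilon)\le\min\{1,\ \varepsilon\log(e^2/\varepsilon)\}.$$

*(c) If $(p,\beta)$ is graded, then for all $n\ge n_0$,*

$$\Delta_n(\varepsilon)=\log(1+\lambda)+O(1),\tag{3}$$

*and moreover*

$$\Delta_n(\varepsilon)\asymp\lambda\sqrt\Lambda\qquad\text{when }\lambda\le1.\tag{4}$$

*Every pair with $p(x,y)>0$ everywhere and $\ell<0$ is graded.*

No uniqueness or nondegeneracy of the IB solution is assumed. At $\varepsilon=1$, the theorem says that the DIB loses either at most one nat or $\tfrac12\log n+O(1)$ nats. No finite source has an intermediate growth rate.

The cost also determines how soft the optimal encoders are. Their noise entropy is at most $\Delta_n(\varepsilon)/\varepsilon$. For $\varepsilon>0$ it is therefore zero in the hard case and at most $2+\log(1/\varepsilon)$ in the flat case. The graded case has more structure.

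**Theorem 2 (softness).** *Let $(p,\beta)$ be graded and $n\ge n_0$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every minimizer of $L_{1-\varepsilon}$ satisfies*

$$H(T|X^n)\asymp\begin{cases}1/\varepsilon,&\lambda\ge1,\\[2pt] \sqrt{n\Lambda},&\lambda\le1.\end{cases}\tag{5}$$

*The upper bounds hold for all $0<\varepsilon\le1$. Also, uniformly over noise budgets $N\ge0$,*

$$\inf\{L_1:H(T|X^n)\le N\}=n\ell+\log\Big(1+\frac{\sqrt n}{1+N}\Big)+O(1).\tag{6}$$

So the noise entropy first rises in inverse proportion to its price, and then almost stalls. At $\alpha=1-n^{-100}$ it is still only of order $\sqrt{n\log n}$.

To see where $\sqrt n$ comes from, consider a cluster of the sample-by-sample IB solution. The log membership probability of its points is a sum of $n$ terms, so it spreads over a range of order $\sqrt n$. An encoder with noise entropy $N$ can only afford a range of order $1+N$. It can cut the cluster into about $\sqrt n/(1+N)$ slices, and naming the slice costs the logarithm in (6).

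The work lies in showing that nothing does better. An encoder may correlate the $Y_i$ within a cluster, and $I(T;Y^n)$ rewards such correlations.

## 4 Comparison of a graded and a flat source

### A noisy bit

Let $X$ be a uniform bit, and let $Y$ be $X$ flipped with probability $\delta\in(0,\tfrac12)$. Take $\beta>(1-2\delta)^{-2}$. Write $h$ for the binary entropy and $r*\delta=r(1-\delta)+(1-r)\delta$. Let $d\in(0,\tfrac12)$ minimize $\beta h(d*\delta)-h(d)$, and put

$$\sigma=\sqrt{d(1-d)}\,\log\frac{1-d}{d},\qquad \rho=(1-2\delta)\sqrt{\frac{d(1-d)}{(d*\delta)(1-d*\delta)}}.$$

We check in Section 7.6 that $d$ is unique and that $\beta\rho^2<1$.

Let $\gamma$ be the standard normal law. For $Z\sim\nu$, let $\nu_\rho$ be the law of $\rho Z+\sqrt{1-\rho^2}\,\xi$, where $\xi\sim\gamma$ is independent of $Z$. Define

$$\Gamma(\nu)=D(\nu\|\gamma)-\beta D(\nu_\rho\|\gamma),\qquad \Phi(s)=\inf_{\nu,b}\big\{\Gamma(\nu)+s\,(b-\mathbb E_\nu Z)\big\}.\tag{7}$$

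The infimum runs over real $b$ and laws $\nu$ on $(-\infty,b]$ with $D(\nu\|\gamma)<\infty$.

**Theorem 3 (the window).** *For this source and every fixed $\lambda>0$,*

$$\lim_{n\to\infty}\Delta_n(\lambda/\sqrt n)=\Phi(\sigma\lambda).$$

*If the concave function $\Phi$ is differentiable at $\sigma\lambda$, then the corresponding minimizers satisfy $H(T|X^n)/\sqrt n\to\sigma\Phi'(\sigma\lambda)$. At the two ends of the window,*

$$\begin{aligned}\Phi(s)&=(1+o(1))\,s\sqrt{2\log(1/s)}&&(s\to0),\\ \Phi(s)&=\log(s\sqrt{2\pi})+\tfrac\beta2\big[\rho^2+\log(1-\rho^2)\big]+o(1)&&(s\to\infty).\end{aligned}\tag{8}$$

The optimization over all encoders on $\{0,1\}^n$ thus reduces to choosing one distribution on a half-line. Here $Z$ represents the rescaled log membership probability, and the wall at $b$ expresses that probabilities cannot exceed one.

### An edge and its endpoint

Now let $X$ be a uniform edge of the complete graph on $k\ge3$ vertices. Let $Y$ be a uniform endpoint of $X$, and take $\beta=5/2$. The IB seeks clusters that minimize $\tfrac52H(Y)-H(X)$.

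For any law of the edge, let $Y'$ equal $Y$ with probability $1/3$, and the other endpoint otherwise. Then

$$2H(Y)\ge H(Y,Y')=h(\tfrac13)+\tfrac13H(Y)+\tfrac23\big(H(X)+\log2\big).$$

This gives $\tfrac52H(Y)-H(X)\ge\tfrac32\log3$, an instance of the entropic Kruskal–Katona inequalities of Chao and Yu (2024). Equality requires $Y$ and $Y'$ to be independent, and hence $\Pr(Y=y)^2=\Pr(Y=y)/3$. It therefore holds exactly when $X$ is uniform on a triangle.

Sending an edge to a uniformly random triangle containing it is thus a flat IB optimum. A deterministic optimum is a partition of the edges into triangles, that is, a Steiner triple system. By Kirkman's theorem, one exists exactly when $k\equiv1,3\pmod6$. For all other $k$ the pair is flat, and the DIB loses a positive amount that never exceeds one nat. All three cases of Theorem 1 therefore occur.

## 5 Related work

The family (1) is due to Strouse and Schwab (2016). Ni et al. (2022) studied it for transfer learning under the name elastic information bottleneck.

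The closest quantitative results concern $\alpha=0$. The strong functional representation lemma (Li & El Gamal, 2018), whose optimal constant was found by Li (2026), gives $\Delta_n(1)\le\log n+O(1)$. For simulating a *prescribed* product channel, the coefficient of $\log n$ is $0$ for singular channels and $\tfrac12$ for nonsingular ones (Sriramu & Wagner, 2024; Flamich, Sriramu, & Wagner, 2025). Flamich, Hill, Alajaji, and Linder (2026) characterize the one-shot simulation cost to within one nat.

For *additive* distortion measures, logarithmic redundancy goes back to Zhang, Yang, and Wei (1997). Fan (2026) determines its coefficient, using anti-concentration under a product measure in the converse.

The upper bounds in Theorem 1 at $\alpha=0$ follow from these works. Our construction also borrows from them. Quantizing the information density before rejection sampling is an idea of Sriramu and Wagner, and codebook-dependent coding weights appear in Flamich et al. (2026).

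We add two things. The first is the converse for the bottleneck. The encoder is not prescribed, and $H(Y^n|T)$ is not additive over samples, so the converses above do not apply even at $\alpha=0$. The second is the dependence on $\alpha$, including the softness law (5) and the limit (7).

Our converse starts from the classical single-letterization (Witsenhausen & Wyner, 1975; Ahlswede & Körner, 1975). We keep the term that is normally discarded, and observe that it is a divergence from a product measure once $Y^n$ is given. For Theorem 3, we also use the leave-one-out auxiliary variable familiar from the converse for Wyner–Ziv coding (Wyner & Ziv, 1976), and a conditioning argument for dual total correlation in the style of Austin (2020).

## 6 Discussion

For large blocks from a graded source, any fixed $\alpha<1$ recovers only a bounded part of the $\tfrac12\log n$ nats that the DIB loses. The rest is recovered, up to a constant, as $1-\alpha$ falls to $n^{-1/2}$. This suggests scanning $1-\alpha$ on a logarithmic grid when the data have many coordinates.

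Our results describe global optima, and the usual iterative algorithm may stop at local ones with different behavior. The constants may also deteriorate as $\beta$ approaches a transition of the IB. Finally, we have found the exact window limit only for the binary symmetric source. For general sources we expect an additional constraint, because the clusters must fit together to reproduce the fluctuations of the empirical distribution of $X^n$.

## 7 Appendix: derivation of the results

Below, $c$ and $C$ are positive constants that depend only on $p$ and $\beta$ and may change between uses. We write $W$ for the channel $p(y|x)$, applied independently to each coordinate, and $QW$ for its output law when the input has law $Q$.

### 7.1 The cost of a single cluster

For one sample, an encoder is a decomposition of $p_X$ into a mixture of posteriors $Q_t$. Up to a constant, $L_1$ is the average of $\beta H(Q_tW)-H(Q_t)$. Take a linear function $Q\mapsto\mathbb E_Q\,g$ that supports the lower convex envelope of this expression at the interior point $p_X$.

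For a law $Q$ on any number of coordinates, set

$$G(Q)=\beta H(QW)-H(Q)-\mathbb E_Q\sum_i g(X_i).$$

On one coordinate, $G$ is continuous and nonnegative. For every $n$ and every encoder,

$$L_{1-\varepsilon}-n\ell=\mathbb E\,G(Q_T)+\varepsilon H(T|X^n).\tag{9}$$

So a one-sample encoder is IB-optimal exactly when all its posteriors are zeros of $G$.

Call $Q$ flat if $Q/p_X$ is constant on the support of $Q$. There are finitely many flat laws. The pair $(p,\beta)$ is graded exactly when $p_X$ lies outside the convex hull of the flat zeros of $G$. Graded pairs have $\beta>1$, since otherwise the constant encoder is optimal.

If $p>0$, then $H(QW)$ has bounded derivatives, while $-H(Q)$ has slope $-\infty$ on leaving the boundary of the simplex. All zeros of $G$ then have full support. The only possible flat zero is $p_X$, which would give $\ell=0$. This proves the last sentence of Theorem 1.

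Write $\mathrm{TC}(Y^n)=\sum_iH(Y_i)-H(Y^n)$ for the total correlation, and $\mathrm{DTC}(Y^n)=H(Y^n)-\sum_iH(Y_i|Y_{-i})$ for the dual total correlation.

**Lemma 1.** *Let $X^n$ have any law $Q$, and let $Y^n$ be its output through $W$. Then*

$$G(Q)=\sum_i\mathbb E\,G(Q_{X_i|Y_{<i}})+\mathbb E\,D\Big(Q_{X^n|Y^n}\,\Big\|\,\prod_iQ_{X_i|Y_{\le i}}\Big)\ge0,\tag{10}$$

$$G(Q)\ge(\beta-1)\,\mathrm{DTC}(Y^n).\tag{11}$$

*For any set $B$ of coordinates,*

$$G(Q)\ge\mathbb E\,G(Q_{X_{B^c}|Y_B})+I(X_{B^c};X_B|Y_B),\qquad G(Q)\ge\mathbb E\,G(Q_{X_{B^c}|X_B}).\tag{12}$$

*For any function $J$ of $X^n$,*

$$G(Q)=\mathbb E\,G(Q_{X^n|J})-H(J)+\beta I(J;Y^n).\tag{13}$$

*Proof.* The terms involving $g$ cancel throughout. The difference between $G(Q)$ and the sum in (10) is $\sum_iH(X_i|Y_{<i})-H(X^n)$. Substitute

$$H(X_i|Y_{<i})=H(X_i|Y_{\le i})+H(Y_i|Y_{<i})-H(Y_i|X_i),$$

$$H(X^n)=H(X^n|Y^n)+H(Y^n)-\sum_iH(Y_i|X_i).$$

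What remains is $\sum_iH(X_i|Y_{\le i})-H(X^n|Y^n)$, which is the divergence in (10).

The same calculation with $Y_{-i}$ in place of $Y_{<i}$ gives

$$G(Q)=\sum_i\mathbb E\,G(Q_{X_i|Y_{-i}})+(\beta-1)\,\mathrm{DTC}(Y^n)+\mathrm{TC}(X^n|Y^n),$$

and hence (11). By the chain rule, the slacks in (12) are $G(Q_{X_B})$ and $G(Q_{X_B})+\beta I(Y_{B^c};X_B|Y_B)$. Both are nonnegative. Equation (13) follows from the definition of $G$. ∎

Conditioning on $X_2,\dots,X_n$ turns a block encoder into a one-sample encoder. So (9) and the second part of (12) give $\Delta_n\ge\Delta_1$. For $\varepsilon>0$, the minimum $\Delta_1(\varepsilon)$ vanishes exactly in the hard case. In that case, applying the deterministic optimum to each sample gives $\Delta_n=0$. This proves Theorem 1(a) and the lower bound in (b).

### 7.2 Upper bounds

**Lemma 2.** *Let $V$ be the output of any encoder of $X^n$, with posteriors $Q_v$. Choose numbers $M_v$ such that $a_v(x)=Q_v(x)/(M_v\,p(x))\le1$ for all blocks $x$, and put $a=a_V(X^n)$. Then*

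$$\min L_\alpha\le L_1[V]+\varepsilon\big(1+\mathbb E\log(1/a)\big)+\alpha\,\mathbb E\,a.\tag{14}$$

*Proof.* Let $M=\mathbb EM_V\ge1$. Draw a codebook $\mathcal C=(V_1,V_2,\dots)$ independently from the law $q(v)M_v/M$. Given $x$, accept each index $j$ with probability $a_{V_j}(x)$, and let $T$ be the first accepted index.

Averaged over the codebook, each trial succeeds with probability $1/M$ for every $x$. So $\mathbb ET=M$, and $(X^n,V_T)$ has the law of $(X^n,V)$. Since $\mathcal C$ is independent of the data, $I(T;Y^n|\mathcal C)\ge I(V;Y^n)$.

The weights $w_j=(1-1/M)^{j-1}/M_{V_j}$ have expected sum 1. Coding $T$ with the normalized weights and using Jensen's inequality gives

$$H(T|\mathcal C)\le\mathbb E\log(1/w_T)\le\mathbb E\log M_V+1=I(X^n;V)+\mathbb E\log(1/a)+1.$$

The chain rule for the successive decisions gives

$$H(T|X^n,\mathcal C)=\mathbb E\sum_{j\le T}h(a_{V_j}(X^n))=M\,\mathbb E\,h(a_{V_1}(X^n))=\mathbb E\,\frac{h(a)}a .$$

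Since $h(a)/a\ge\log(1/a)+1-a$, the average cost over codebooks is at most the right side of (14). Fix a codebook that does at least this well. Its label $T$ has finite entropy, so the finite labels $\min(T,k)$ approach the same cost as $k\to\infty$. ∎

Let $U^n$ be obtained by applying a one-sample IB optimum to each coordinate. If that optimum is flat, take $V=U^n$. We can then make $a$ equal to any constant in $(0,1]$. The choices $a=1$ and $a=\varepsilon$ complete Theorem 1(b).

In general, put $S_0=\sum_i\log[q(X_i|U_i)/p(X_i)]$ and $\tilde S=S_0-\mathbb E[S_0|U^n]$. Given $U^n$, the variable $\tilde S$ is a centered sum of bounded independent terms.

Let $K$ be an integer-valued function of $\tilde S$, and choose numbers $r_k$ with $\tilde S\le r_K$. Take $V=(U^n,K)$, so that $L_1[V]\le n\ell+H(K)$. On its support, $Q_v/p=e^{S_0}/\Pr(k|u^n)$, so we can choose $M_v$ to make $a=e^{\tilde S-r_K}$. Thus

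$$\Delta_n(\varepsilon)\le H(K)+\varepsilon(1+\mathbb E\,r_K)+\mathbb E\,e^{\tilde S-r_K}.\tag{15}$$

Comparison with a two-sided geometric law shows that every integer variable satisfies

$$H(K)\le\theta\,\mathbb E|K|+\log(3/\theta)\qquad(0<\theta\le1).\tag{16}$$

For (3), take $K=\lceil\varepsilon\tilde S\rceil$ and $r_k=k/\varepsilon$. Then $\mathbb E\,r_K\le1/\varepsilon$ and $\mathbb E|K|\le1+C\lambda$. Using (16) with $\theta=1/(1+C\lambda)$ gives $\Delta_n\le\log(1+\lambda)+C$.

For (4), first suppose that $\lambda\le1$ and $\log(e/\lambda)\le n$. Take

$$r=C\sqrt{n\log(e/\lambda)},\qquad K=\lfloor\tilde S_+/r\rfloor,\qquad r_k=(k+2)r.$$

For large $C$, Hoeffding's inequality gives $\mathbb EK\le\sum_{k\ge1}e^{-ck^2r^2/n}\le\lambda^2$. The geometric law maximizes entropy at a given mean, so $H(K)\le3\lambda$. Also $\mathbb E\,r_K\le3r$ and $e^{\tilde S-r_K}\le e^{-r}\le\lambda$. Hence (15) gives $\Delta_n\le C\lambda\sqrt\Lambda$.

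If instead $\log(e/\lambda)>n$, the encoder $U^n$ itself gives $\Delta_n\le C\varepsilon n=C\lambda\sqrt\Lambda$.

### 7.3 Most clusters have many rough coordinates

From now on $(p,\beta)$ is graded and $n$ is large. For a one-coordinate law $Q$, call $(Q,y)$ *$c_0$-rough* if there are $x,x'$ with

$$Q(x)W(y|x)>c_0,\qquad Q(x')W(y|x')>c_0,\qquad \Big|\log\frac{Q(x)}{p(x)}-\log\frac{Q(x')}{p(x')}\Big|>c_0 .$$

**Lemma 3.** *There are constants $c_0,C_0>0$ and a function $v$ with $\mathbb E_pv(X)=1$ such that every one-coordinate law $Q$ satisfies*

$$\mathbb E_Qv\le C_0\,G(Q)+C_0\Pr_{Y\sim QW}\big[(Q,Y)\text{ is }c_0\text{-rough}\big].$$

*Proof.* By separation, choose $v$ with mean 1 under $p_X$ and negative mean under every flat zero of $G$. Consider a zero $Q$ with $\mathbb E_Qv\ge0$. It is not flat, so $J=Q(X)/p(X)$ is nonconstant under $Q$.

Suppose that no $(Q,y)$ were rough for any $c_0>0$. Then $J$ would also be a function of $Y$, and (13) would give $G(Q)\ge(\beta-1)H(J)>0$, a contradiction.

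So the compact set $\{Q:\mathbb E_Qv\ge0\}$ is covered by the open sets

$$\{Q:\ G(Q)>c_0\ \text{ or some }(Q,y)\text{ is }c_0\text{-rough}\},\qquad c_0>0.$$

These sets are nested, so one value of $c_0$ suffices. A rough output has probability greater than $c_0$, so we may take $C_0=\max|v|/c_0$. ∎

Now let $T$ minimize $L_{1-\varepsilon}$, and abbreviate $\Delta=\Delta_n(\varepsilon)$. Define the conditional laws

$$Q_i=\text{law of }X_i\text{ given }(T,Y_{<i}),\qquad R_i=\text{law of }X_i\text{ given }(T,Y_{\le i}).$$

Let $R$ be the law of $X^n$ given $(T,Y^n)$, and let $\bar R=\prod_iR_i$. Put

$$A(x)=-\log q(T|x)\ge0,\qquad \kappa=D(R\|\bar R),\qquad \bar A=\mathbb E_RA.$$

Both $\kappa$ and $\bar A$ are functions of $(T,Y^n)$. Equations (9) and (10) become

$$\Delta=\mathbb E\sum_iG(Q_i)+\mathbb E\,[\kappa+\varepsilon\bar A].\tag{17}$$

Call coordinate $i$ rough if $(Q_i,Y_i)$ is $c_0$-rough. Call $(T,Y^n)$ *good* if at least $n/(4C_0)$ coordinates are rough. We claim that

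$$\Pr(\text{not good})\le C(1+\Delta)/n\le C(\log n)/n.\tag{18}$$

To see this, compare the true law $\mathbb P$ of $(T,X^n,Y^n)$ with the law $\bar{\mathbb P}$ obtained by replacing $R$ with $\bar R$. We have $D(\mathbb P\|\bar{\mathbb P})=\mathbb E\kappa\le\Delta$, and

$$\bar{\mathbb P}(t,x,y)=q(t)\prod_iQ_i(x_i)W(y_i|x_i).$$

By Lemma 3, the partial sums of

$$\Sigma=\sum_i\big[v(X_i)-C_0G(Q_i)-C_0\mathbf 1\{i\text{ rough}\}\big]$$

form a supermartingale with bounded increments under $\bar{\mathbb P}$. Azuma's inequality gives $\bar{\mathbb P}(\Sigma\ge n/4)\le e^{-cn}$. Data processing then gives $\mathbb P(\Sigma\ge n/4)\le(\Delta+\log2)/(cn)$.

Under $\mathbb P$, we have $\sum_iv(X_i)\ge3n/4$ except with probability $C/n$, by Chebyshev's inequality. We also have $C_0\sum_iG(Q_i)\le n/4$ except with probability $4C_0\Delta/n$, by Markov's inequality. Outside these three exceptional events, $(T,Y^n)$ is good. Together with the upper bound on $\Delta$, this proves (18).

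### 7.4 Lower bounds

Fix a good pair $(t,y)$. Bayes' rule gives, on the support of $\bar R$,

$$\frac{R(x)}{\bar R(x)}=e^{s_0-S(x)-A(x)},\qquad S(x)=\sum_i\log\frac{R_i(x_i)}{p(x_i|y_i)},\tag{19}$$

where $s_0=-\log\Pr(T=t|Y^n=y)$.

Under $\bar R$, the terms of $S$ are independent and have variance at most $C$. Since $R_i(x)/p(x|y_i)\propto Q_i(x)/p(x)$, each rough term has two atoms of mass at least $c_0$ at distance at least $c_0$. We claim that

$$\sup_s\bar R(s\le S\le s+1)\le\frac C{\sqrt n},\qquad \bar R(S\ge\mathbb E_{\bar R}S+r)\ge c\,e^{-Cr^2/n}\quad(0\le r\le cn).\tag{20}$$

Generate each rough term so that, with probability $2c_0$, it is a fair choice between its two atoms. Condition on everything except these fair choices. Then

$$S=S'+\sum_{j=1}^kb_j\omega_j,$$

where the $\omega_j$ are independent signs and $b_j\ge c_0/2$. Except with probability $C/n$, we have $k\ge cn$.

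The Littlewood–Offord bound of Erdős (1945) says that the signed sum lies in any given open interval of length $c_0$ with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}$. This proves the first bound in (20).

For the second, $S'$ has mean $\mathbb E_{\bar R}S$ and variance at most $Cn$. So with probability at least $1/2$, both $k\ge cn$ and $S'\ge\mathbb E_{\bar R}S-C\sqrt n$. Increasing events of independent signs are positively correlated (Harris's inequality), so

$$\Pr\Big(\sum_j(b_j-c_0/2)\,\omega_j\ge0,\ \sum_j\omega_j\ge u\Big)\ge\tfrac12\Pr\Big(\sum_j\omega_j\ge u\Big).$$

The standard binomial estimate bounds the right side below by $c\,e^{-Cu^2/k}$ for $0\le u\le k/8$. Taking $u=2(r+C\sqrt n)/c_0$ proves (20).

**Lemma 4.** *For every good pair and every $0<\varepsilon\le1$,*

$$\kappa+\varepsilon\bar A\ge\log\lambda-C.\tag{21}$$

*If in addition $\bar A\le cn$, then*

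$$\kappa\ge c\,e^{-C\bar A^2/n}.\tag{22}$$

*Proof.* Let $\theta=C/\sqrt n$ be the first bound in (20). Put $K=\lfloor s_0-S+\log\theta\rfloor$ and $\kappa'=\kappa+\log\theta$.

By (19) and $A\ge0$, we have $R(K=k)\le e^{k+1}$. So the negative part of $K$ has mean less than 3 under $R$. Equation (19) also gives $\mathbb E_RK\le\kappa'+\bar A$. Hence $\mathbb E_R|K|\le\kappa'+\bar A+6$.

Since $\bar R(K=k)\le\theta$, data processing and (16) give

$$\kappa'\ge-H_R(K)\ge-\varepsilon(\kappa'+\bar A+6)-\log(3/\varepsilon).$$

Thus $(1+\varepsilon)(\kappa'+\varepsilon\bar A)\ge-6-\log(3/\varepsilon)$. The right side is negative, so the factor $1+\varepsilon$ may be dropped. This is (21).

For (22), we may assume $\kappa\le1/50$. By Pinsker's inequality, $R$ and $\bar R$ are then within $1/10$ in total variation. Consequently $R(R/\bar R>e)\le1/5$. Markov's inequality gives $R(A>5\bar A)\le1/5$. By (19), the event $\{S\ge s_0-5\bar A-1\}$ therefore has probability at least $3/5$ under $R$, and at least $1/2$ under $\bar R$. Chebyshev's inequality yields

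$$s_0+1\le\mathbb E_{\bar R}S+5\bar A+C\sqrt n.$$

Write $\kappa=\mathbb E_{\bar R}\,\varphi(R/\bar R)$, where $\varphi(z)=z\log z-z+1\ge0$. On $\{S\ge s_0+1\}$ we have $R/\bar R\le1/e$, so

$$\kappa\ge(1-2/e)\,\bar R(S\ge s_0+1).$$

The second bound in (20) finishes the proof. ∎

We can now complete Theorem 1. For $1\le\lambda\le\sqrt n$, equations (17), (18) and (21) give

$$\Delta\ge\big(1-C(\log n)/n\big)(\log\lambda-C)_+\ge\log\lambda-C'.$$

Together with $\Delta\ge0$, this proves (3).

For $\lambda\le1$, fix a small constant $c_1$ and consider a good pair. If $\bar A\ge c_1\sqrt{n\Lambda}$, then $\varepsilon\bar A\ge c_1\lambda\sqrt\Lambda$. Otherwise (22) applies, and for small enough $c_1$ it gives

$$\kappa\ge c\,e^{-\Lambda/2}\ge c\sqrt{\lambda/e}\ge c'\lambda\sqrt\Lambda,$$

where we used $\lambda\log(e/\lambda)\le1$. Averaging with (17) and (18) proves (4). ∎

### 7.5 The noise entropy

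Let a minimizer at $\varepsilon$ have noise entropy $N$. Using the same encoder at another price gives

$$\Delta_n(\varepsilon')\le\Delta_n(\varepsilon)+(\varepsilon'-\varepsilon)N\qquad(0\le\varepsilon'\le1).\tag{23}$$

Taking $\varepsilon'=\varepsilon/2$ and using (3) gives $N\le C_1/\varepsilon$, for a constant $C_1\ge1$. Taking $\varepsilon'=0$ and using (4) gives $N\le C\sqrt{n\Lambda}$ when $\lambda\le1$.

For the lower bounds, first suppose $\lambda\le1/k_0$, where $k_0$ is a large constant. Multiplying $\varepsilon$ by $k_0$ reduces $\Lambda$ by a factor of at most $1+\log k_0$. For large enough $k_0$, (4) therefore gives $\Delta_n(k_0\varepsilon)\ge2\Delta_n(\varepsilon)$. By (23), $N\ge c\sqrt{n\Lambda}$.

Now suppose $\lambda\ge1/k_0$. By (3), there is a constant $k_1$ such that $\Delta_n(k_1\varepsilon)\ge\Delta_n(\varepsilon)+1$ whenever $\varepsilon\le\varepsilon_0=1/k_1$. So $N\ge1/(k_1\varepsilon)$. When $1/k_0\le\lambda\le1$, this is of order $\sqrt{n\Lambda}$. This proves (5).

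For (6), let $N$ denote the budget. The lower bound follows from (1) and (3) with $\varepsilon=1/(1+N)$. If $N\ge C_1$, a minimizer at $\varepsilon=C_1/N$ meets the budget and gives the upper bound.

If $N<C_1$, use a deterministic minimizer of $L_0$. One exists because conditioning on an encoder's private randomness does not increase $H(T)$ or decrease $I(T;Y^n)$ on average. ∎

### 7.6 The binary symmetric source

The second derivative of $\beta h(r*\delta)-h(r)$ is

$$\frac1{r(1-r)}\Big[1-\beta\,\frac{(1-2\delta)^2r(1-r)}{\delta(1-\delta)+(1-2\delta)^2r(1-r)}\Big].$$

On $(0,\tfrac12]$ it changes sign once, from positive to negative. The first derivative starts at $-\infty$ and vanishes at $\tfrac12$. So the minimizers are exactly $d$ and $1-d$, for a unique $d<\tfrac12$, and the second derivative is positive there. The latter fact is $\beta\rho^2<1$.

We may take $g$ constant, so that $G$ is invariant under flipping any coordinates. On one coordinate, $G$ is at least a constant times the smaller of the divergences to $\mathrm{Bern}(d)$ and $\mathrm{Bern}(1-d)$. On $m$ coordinates, with $\mu=\mathrm{Bern}(d)^m$,

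$$G(Q)=D(Q\|\mu)-\beta D(QW\|\mu W).\tag{24}$$

Indeed, for $m=1$ the two sides differ by an affine function, and both vanish to first order at $d$. The affine parts add over coordinates.

We will use the Gaussian contraction $D(\nu_\rho\|\gamma)\le\rho^2D(\nu\|\gamma)$, which follows from the logarithmic Sobolev inequality (Gross, 1975). It gives

$$\Gamma(\nu)\ge(1-\beta\rho^2)D(\nu\|\gamma).\tag{25}$$

So $\Phi$ is finite and concave, and hence continuous, on $(0,\infty)$.

Let $Z_m$ and $Z'_m$ be the numbers of zeros in $X^m$ and $Y^m$, standardized under $\mu$ and $\mu W$. Then $\log\mu(x)=\text{const}+\sigma\sqrt m\,Z_m$, and the correlation of $Z_m$ and $Z_m'$ is $\rho$. We use $Q$ and $\mu$ also for the joint laws of $(X^m,Y^m)$ that they induce.

**Lemma 5.** *Fix $L$, and let $Q\le L\mu$. Let $f$ be the ratio of the laws of $Z_m$ under $Q$ and $\mu$, extended to be constant on each lattice cell and zero outside their union. Let $\nu\propto f\gamma$. Then, uniformly in $Q$ as $m\to\infty$,*

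$$\mathbb E_QZ_m=\mathbb E_\nu Z+o(1),\qquad G(Q)\ge\Gamma(\nu)-o(1).$$

*If $Q/\mu$ depends only on $Z_m$, then also $G(Q)\le\Gamma(\nu)+o(1)$.*

*Proof.* Spread each value of $(Z_m,Z'_m)$ uniformly over its lattice cell. The steps $(X_i,Y_i)$ have full support on $\{0,1\}^2$. By the local central limit theorem and Scheffé's lemma, the resulting law under $\mu$ converges in total variation to that of a standard normal pair $(Z,Z')$ with correlation $\rho$.

Under $Q$, the pair has the additional density $f(Z_m)\le L$. Total variation convergence implies that the conditional means of $f$ given the second coordinate differ by $o(1)$ in $L^1$, uniformly over such $f$. Since $z\log z$ is uniformly continuous on bounded intervals, we obtain

$$D(Q_{Z_m}\|\mu_{Z_m})-\beta D(Q_{Z'_m}\|\mu_{Z'_m})=\Gamma(\nu)+o(1).\tag{26}$$

The statement about means follows because second moments are bounded. If $Q/\mu$ depends only on $Z_m$, then (24), (26) and data processing give the upper bound on $G(Q)$.

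For the lower bound, we first discard a few outputs. In what follows, conditional divergences are averaged under $Q$. By (11) and (24),

$$\sum_iD(Q_{Y_i|Y_{-i}}\|\mu_{Y_i})=D(QW\|\mu W)+\mathrm{DTC}(Y^m)\le\frac{\beta\log L}{\beta-1}.$$

Reorder the coordinates so that the $\lceil\sqrt m\rceil$ smallest terms come last, and put $m'=m-\lceil\sqrt m\rceil$. By the chain rule and convexity, deleting those outputs lowers $D(QW\|\mu W)$ by $o(1)$.

Let $\tau$ be the table of counts of the $m$ pairs $(X_j,Y_j)$, and put $\mathcal H_i=(\tau,X_{<i},Y_{<i})$. Under $\mu$, the law of $Y_i$ given $\mathcal H_i$ depends only on $(Z'_m,Y_{<i})$. The chain rule and convexity therefore give

$$D(QW\|\mu W)\le D(Q_{Z'_m}\|\mu_{Z'_m})+\sum_{i\le m'}D(Q_{Y_i|\mathcal H_i}\|\mu_{Y_i|\mathcal H_i})+o(1).\tag{27}$$

The history $\mathcal H_i$ determines the empirical law $\hat p_i$ of the pairs with indices $i,\dots,m$. Given $\mathcal H_i$, the pair $(X_i,Y_i)$ has law $\hat p_i$ under $\mu$. Under both $\mu$ and $Q$, the output $Y_i$ has law $\hat p_i(\cdot|X_i)$ given $(\mathcal H_i,X^m)$, because outputs at positions with equal inputs are exchangeable.

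Thus, for each history, the divergence of $Y_i$ is at most $\chi(\hat p_i)$ times that of $X_i$, where

$$\chi(\hat p)=\sup_{P\ne\hat p_X}\frac{D(P\hat p_{Y|X}\|\hat p_Y)}{D(P\|\hat p_X)}.$$

The function $\chi$ is continuous at strictly positive $\hat p$. Indeed, the numerator and denominator are each $(P(1)-\hat p_X(1))^2$ times a jointly continuous function, which is positive for the denominator. By (24) and $G\ge0$, we have $\chi\le1/\beta$ at the one-coordinate law of $\mu$.

Fix $\theta>0$. For $i\le m'$, Hoeffding's inequality gives $Q\big(\chi(\hat p_i)>1/\beta+\theta\big)\le CLe^{-c_\theta\sqrt m}$. For every history the divergence is at most $\log m$, so these exceptional events contribute $o(1)$ in total. Finally, the chain rule gives

$$\sum_iD(Q_{X_i|\mathcal H_i}\|\mu_{X_i|\mathcal H_i})\le D(Q\|\mu)-D(Q_\tau\|\mu_\tau)\le D(Q\|\mu)-D(Q_{Z_m}\|\mu_{Z_m}).$$

The right side is at most $\log L$. Insert these estimates into (27), use (24) and (26), and let $\theta\to0$. ∎

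**Upper bound in Theorem 3.** In (7), it suffices to consider laws whose density with respect to $\gamma$ is bounded and compactly supported. To see this, condition $\nu$ on increasing sets where both the density and $|Z|$ are bounded. The first divergence and the mean converge, and the second divergence is lower semicontinuous.

Fix such a $\nu$, with its endpoint $b$. Average its density over the lattice cells to obtain $f_n$, and let $Q\propto f_n(Z_n)\mu$. The functions $f_n$ are bounded and converge to the density in $L^1(\gamma)$. So Lemma 5 gives $G(Q)\to\Gamma(\nu)$ and $\mathbb E_QZ_n\to\mathbb E_\nu Z$.

Let $V=X^n\oplus E$, with $E\sim Q$ independent of the data. Every posterior is a translate of $Q$, so $L_1[V]=n\ell+G(Q)$. Apply Lemma 2 with $M_v=n2^n\max_xQ(x)$. Then $a\le1/n$ and

$$\mathbb E\log(1/a)\le\sigma\sqrt n\,\big(b-\mathbb E_\nu Z+o(1)\big).$$

Hence $\limsup_n\Delta_n(\lambda/\sqrt n)\le\Phi(\sigma\lambda)$.

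**Lower bound in Theorem 3.** Let $T$ be a minimizer. Its excess $\Delta$ is bounded in $n$ by (3). Fix $\eta\in(0,\tfrac12)$. Constants in this argument may depend on $\eta$ and $\lambda$. We will extract from $T$ a law to which Lemma 5 applies.

Let $h_j$ be the average of $H(Y_i|T,Y_B)$ over $|B|=j$ and $i\notin B$. This sequence is nonincreasing, and (11) gives

$$\sum_{j=0}^{n-1}(h_j-h_{n-1})=\mathrm{DTC}(Y^n|T)\le\frac\Delta{\beta-1}.$$

Put $k=\lceil\eta n\rceil$ and $m=n-k$. Over sets of size $k$, the average of $\mathrm{TC}(Y_{B^c}|T,Y_B)$ is

$$\sum_{j\ge k}(h_k-h_j)\le n(h_k-h_{n-1})\le\frac{\Delta}{\eta(\beta-1)}.$$

Fix a set $B$ that meets this bound.

Let $Q'$ be the law of $X_{B^c}$ given $(T,Y_B)$, with marginals $Q_i'$. By the definition of $G$,

$$\mathrm{TC}(Q')+\sum_iG(Q'_i)=G(Q')+\beta\,\mathrm{TC}(Q'W).$$

The right side has bounded mean, by (12) and the choice of $B$. For each coordinate, choose whichever of $\mathrm{Bern}(d)$ and $\mathrm{Bern}(1-d)$ is closer to $Q'_i$. Their product is a translate $\mu'$ of $\mu$, determined by $(T,Y_B)$, and $\mathbb E\,D(Q'\|\mu')=O(1)$.

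Now let $Q''$ be the law of $X_{B^c}$ given $(T,X_B)$. The two parts of (12) give

$$\mathbb E\,D(Q''\|\mu')=\mathbb E\,D(Q'\|\mu')+I(X_{B^c};X_B|T,Y_B)=O(1),$$

$$\mathbb E\,\big[G(Q'')+\varepsilon\,\mathbb E_{Q''}A\big]\le\Delta .$$

By Markov's inequality, some realization has both $D(Q''\|\mu')=O(1)$ and $G(Q'')+\varepsilon\,\mathbb E_{Q''}A\le\Delta/(1-\eta)$. Fix it, and flip coordinates so that $\mu'=\mu$.

Since $Q''\propto e^{-A}$, there is a number $b_0$ with

$$\log(Q''/\mu)=\sigma\sqrt m\,(b_0-Z_m)-A.\tag{28}$$

Put $b=b_0+\eta$. Then $Q''(Z_m>b)\le e^{-\eta\sigma\sqrt m}$. Also, $\mathbb E_{Q''}\log_+(Q''/\mu)\le D(Q''\|\mu)+1$. So for a large constant $L$ and all large $n$, the event $\{Z_m\le b,\ Q''/\mu\le L\}$ has $Q''$-probability at least $1-\eta$.

Let $Q$ be $Q''$ conditioned on this event, so that $Q\le2L\mu$. Equation (13) gives $(1-\eta)G(Q)\le G(Q'')+h(\eta)$. Combining this with (28),

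$$G(Q)+\varepsilon\sigma\sqrt m\,(b-\mathbb E_QZ_m)\le\frac\Delta{(1-\eta)^2}+2h(\eta)+\sigma\lambda\eta+o(1).$$

The law $\nu$ supplied by Lemma 5 is supported below $b+o(1)$. So the left side is at least $\Phi(\varepsilon\sigma\sqrt m)-o(1)$. Letting $n\to\infty$ and then $\eta\to0$ proves the limit in Theorem 3.

The limit of the noise entropy follows by applying (23) at $\varepsilon'=\lambda'/\sqrt n$, letting $n\to\infty$, and then letting $\lambda'\to\lambda$ from both sides.

**The ends of the window.** For $s\to0$, condition $\gamma$ on $Z\le b=\sqrt{2\log(1/s)}$. This gives $\Phi(s)\le sb+O(s)$.

Conversely, by (25), any competitor with cost of this order has $D(\nu\|\gamma)=O(s\sqrt{\log(1/s)})$. We also have $D(\nu\|\gamma)\ge\gamma(Z>b)$ and $D(\nu\|\gamma)\ge\tfrac12(\mathbb E_\nu Z)^2$. So its endpoint satisfies $b\ge(1-o(1))\sqrt{2\log(1/s)}$, and its mean is $o(1)$. This proves the first line of (8).

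For $s\to\infty$, comparison of $b-Z$ with the exponential law of rate $s$ gives

$$D(\nu\|\gamma)+s(b-\mathbb E_\nu Z)\ge\log(s\sqrt{2\pi})+\tfrac12\mathbb E_\nu Z^2.$$

The differential entropy of $\nu_\rho$ is at least that of the added noise, so

$$D(\nu_\rho\|\gamma)\le-\tfrac12\log(1-\rho^2)+\tfrac{\rho^2}2\big(\mathbb E_\nu Z^2-1\big).$$

Since $\beta\rho^2<1$, these two inequalities give the lower bound in the second line of (8). Taking $b=0$ and $-Z$ exponential with rate $s$ attains it up to $o(1)$. ∎
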